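# Learning Finite Automata without a Curriculum: A Stimulus-Response Model with Short-Term Traces and Its Phase-Oscillator Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a short-term state to all-or-none conditioning and prove that the resulting learner acquires finite automata exactly, on strings and on trees, when told only whether its final answers are right. If the states of the automaton can be reached and told apart by displays of size at most $r$, then with high probability $c^r$ trials suffice. The same parameters, chosen as a function of $r$, serve for all such automata. No curriculum is used. For strings, the trials may be chosen by an adversary, provided that each letter and the end of the string always keep a fixed positive probability. Exponential dependence on $r$ is necessary for any learner, and for almost all $n$-state string automata our bound is polynomial in $n$. The constant $c$ is very large, and the feedback must be free of errors. We represent the learner by Kuramoto oscillators with Hebbian couplings, supplemented by rules of erasure and consolidation.

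## 1. Introduction

Suppes, de Barros and Oas (2012) showed how phase oscillators can carry out the conditioning and response selection postulated by stimulus-response (SR) theory. One of their reasons for beginning with this theory was that it can represent finite automata. Their experiments, however, concern single associations. To account for rule-governed behavior, conditioning must build internal states that no experimenter can point to, and it must do so from ordinary experience in a limited number of trials.

The classical theorems leave this open. Suppes (1969) obtained any connected finite automaton at asymptote by reinforcing the correct internal response at each step, and the scope of the result was disputed at once (Arbib, 1969). Suppes and Rottmayer (1974) needed only right-wrong reinforcement of the final answer, but their theorem is also asymptotic (see Suppes, 1977). For realistic rates of learning, Suppes (1989) stressed the need for a carefully organized hierarchy of tasks.

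Algorithms that store and compare examples face no such difficulty. They identify automata from samples of short strings by merging states (Trakhtenbrot and Barzdin, 1973; Gold, 1978; Oncina and García, 1992). For trees see Sakakibara (1990), and for random automata see Cheng (2026). Recent theorems closer to conditioning have other settings. Dabagia et al. (2023) present the transitions of the automaton to a Hebbian network. Rajaraman et al. (2026) use a curriculum and feedback that reveals states. Ran-Milo et al. (2026) use final-answer rewards on a particular traversal task.

In this article we show that conditioning needs neither visible states nor an ordering of tasks. Each association in our model is updated from its own use and from two signals common to all associations: whether the answer was right, and whether the reinforcement was effective. Under every sufficiently random schedule of mostly short displays, the model becomes, with high probability, an automaton that is correct on displays of every size. In the worst case over string automata with a given $r$, the number of trials is polynomial in the number that any learning procedure needs.

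The ingredients have precedents. Separate short-term and long-term states appear in Atkinson and Crothers (1964), and keeping a guess until it fails appears in Restle (1962). Growing a tree of examples and then closing it into an automaton is the idea behind state merging. Our contribution is the proof that local conditioning rules carry out this construction unaided, and with high probability never make a false identification permanent.

Section 2 states the axioms and the main theorem, and Section 3 explains the mechanism informally. Section 4 gives the oscillator representation and the parameter values. Section 5 applies the theorem to strings and to phrase structures. The longer proofs are in the Appendix.

## 2. Stimulus-Response Theory

### 2.1. Displays and automata

Let $\Sigma$ be a finite set of symbols, each with a rank. Some symbol has rank $0$, and the largest rank is $\rho\ge1$. A *display* is a term $a(x_1,\dots,x_j)$, where $a$ has rank $j$ and the $x_i$ are displays. Its *parts* are its subterms, itself included, and its size $|x|$ is its number of symbols. Strings are the case of one start mark of rank $0$ and letters of rank $1$. The parts of a string are its prefixes.

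A *context* $C$ is a display with one hole, and $C[x]$ is the result of putting $x$ in the hole. The size $|C|$ does not count the hole. A *side part* of $C$ is a part that does not contain the hole. For strings, contexts are suffixes and have no side parts.

A *classification* $f$ assigns $0$ or $1$ to each display. Displays $x$ and $y$ are equivalent if $f(C[x])=f(C[y])$ for all $C$. Symbols and contexts act on the equivalence classes, and $f$ is computed by a finite automaton exactly when there are finitely many classes.

We say that $f$ has *radius at most* $r$ if each class contains a display of size at most $r$, and any two classes are separated by a context of size at most $r$. Every classification computed by a finite automaton has finite radius.

### 2.2. General axioms

The learner has $M$ covert responses, which we call *cells*, and two overt answers. There is a *step stimulus* $(a,q_1,\dots,q_j)$ for each symbol $a$ of rank $j$ and each choice of cells $q_i$, called its arguments. There is also an *answer stimulus* for each cell.

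A stimulus is unconditioned, weak or strong. A weak or strong stimulus is conditioned to one response, its *target*. The parameters are $M$, integers $S$ and $G$, and a probability $\theta$. We also fix a constant $B\ge1$.

**Conditioning axioms.**

C1. Initially all stimuli are unconditioned. An unconditioned stimulus has count $0$. A strong stimulus never changes.

C2. After the answer, the trial is declared *effective* with probability $\theta$, independently of all earlier events. If it is effective and the answer is right, every sampled stimulus becomes strong, with the response just made as its target.

C3. If the answer is right and the trial is not effective, each sampled step stimulus that is not strong is weakly conditioned to the response just made, and its count rises by one. At count $S$ it becomes strong. Answer stimuli do not change.

C4. If the answer is wrong, each sampled weak stimulus becomes unconditioned.

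C5. A weak stimulus that goes unsampled for $G$ consecutive trials becomes unconditioned. No other changes occur.

**Sampling axioms.**

S1. The learner reads the display from the leaves to the root. At a symbol $a$ whose arguments have evoked the cells $q_1,\dots,q_j$, it samples $(a,q_1,\dots,q_j)$ and responds with a cell. Finally it samples the answer stimulus of the cell evoked at the root.

S2. A stimulus sampled several times on one trial evokes the same response each time and is updated once.

**Response axioms.**

R1. A weak or strong stimulus evokes its target.

R2. An unconditioned stimulus evokes a guess. Guesses are independent of one another, of the display and of earlier trials. Each cell has probability between $1/(BM)$ and $B/M$, and each answer has probability at least $1/(2B)$.

### 2.3. Random schedules

A *schedule* draws the display of each trial from a distribution $\mu$. This distribution may depend on $f$ and on everything that happened on earlier trials, including covert events. For a set $X$ of displays, let $X^*$ be the set of displays having a part in $X$.

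Fix $0<\kappa<1$. The schedule is *$\kappa$-random* if on every trial, for all $x$, $X$, $C$ and integers $h\ge0$,

$$\mu(x)\ge\kappa^{|x|},\tag{1}$$

$$\mu(C[X])\ge\kappa^{|C|+1}\mu(X^*),\tag{2}$$

$$\mu\Big(\bigcup_{|C|>h}C[X]\Big)\le\kappa^{-1}(1-\kappa)^h\mu(X^*).\tag{3}$$

Thus small contexts are never suppressed and large contexts are uncommon. Section 5 checks these conditions for the usual sources of strings and trees.

**Theorem 1.** *Fix $\Sigma$, $\kappa$ and $B$. There are constants $c$ and $r_0$ such that, for each $r\ge r_0$, one can choose $M,S,G,1/\theta\le c^r$ with the following property. For every classification $f$ of radius at most $r$ and every $\kappa$-random schedule, with probability at least $1-3\cdot2^{-r}$, the strong stimuli after $c^r$ trials form a complete automaton that computes $f$. From then on the learner answers every display correctly.*

Only an upper bound on the radius is needed, and increasing $r$ makes the probability of failure as small as we wish. Apart from the value of $c$, the bound cannot be improved.

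**Theorem 2.** *Let independent strings over $m$ letters be generated by choosing each next letter, or the end, with probability $1/(m+1)$. Let $r\ge2$. Any procedure that identifies every $f$ of radius at most $r$ from labeled displays, with probability at least $2/3$, needs at least $(m+1)^{r-1}/3$ trials.*

*Proof.* Let $z$ have $r-2$ letters. The zero function and the indicator of $z$ both have radius at most $r$. They yield the same data unless $z$ is displayed, so $z$ must be displayed with probability at least $1/3$. On one trial its probability is $(m+1)^{1-r}$. ∎

## 3. Model overview

Although the axioms never change, learning passes through three stages.

1. Effective trials make whole displays permanent, one at a time. Since $M$ is large, new parts receive unused cells. The learner thus memorizes the small displays.
2. At the edge of this memorized structure, step stimuli keep guessing. Now and then a guess falls on an old cell of the right class. It then earns $S$ right answers in a row and becomes permanent. Such guesses close the structure into an automaton.
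3. Further effective trials fill in the missing answers.

Most guesses in the second stage are useless or misleading. A guess that leads to an unused cell is soon erased, because the display sometimes ends there and the answer must then be guessed. This is why answer stimuli have no weak state. A guess that leads to an old cell of the wrong class is erased when a separating context appears.

The two routes to strong conditioning must operate on different time scales. Finding a particular cell takes on the order of $M$ guesses, while two overlapping returns to used cells take on the order of $M^2$. We place $1/\theta$ between these scales. The structure then closes faster than it grows, and possible identifications are tried one at a time.

## 4. Oscillator Model for SR Theory

We give each stimulus a stimulus oscillator and one response oscillator. This is a two-oscillator version of the unit of Suppes et al. (2012). As in that article, the activation of the appropriate unit is assumed and not modeled.

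On activation the phases are reset at random, independently of the display, of other units and of earlier trials. Their difference has a density between $1/(2\pi B)$ and $B/(2\pi)$, which covers normally distributed resets. They then obey

$$\begin{aligned}
\dot\varphi_s&=\omega_0-k^E\sin(\varphi_s-\varphi_r)-k^I\cos(\varphi_s-\varphi_r),\\
\dot\varphi_r&=\omega_0-k^E\sin(\varphi_r-\varphi_s)+k^I\cos(\varphi_r-\varphi_s).
\end{aligned}$$

Writing $k^E+ik^I=\alpha K$ and $\phi=\varphi_r-\varphi_s$, we have

$$\dot\phi=-2\alpha|K|\sin(\phi-\arg K).\tag{4}$$

After a time $\Delta t_r$, the value of $\phi$ is read and held for the rest of the trial. A step unit responds with the one of $M$ equal arcs that contains $\phi$. An answer unit responds according to the sign of $\cos\phi$. Initially $K=0$.

### 4.1. Oscillator dynamics of learning

After a right answer, each active unit follows the Hebbian equation

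$$\dot K=\epsilon(K_0)\,(e^{i\phi}-K)$$

for a time $\Delta t_e$, with $\phi$ held at the response just made. Hence

$$K\longmapsto(1-\eta)K+\eta e^{i\phi},\qquad \eta=1-e^{-\epsilon(K_0)\Delta t_e}.\tag{5}$$

The reinforcement strength $K_0$ is drawn afresh on each trial and exceeds a threshold $K'$ with probability $\theta$. Above the threshold we require $\eta\ge2/3$; the values used by Suppes et al. give about $0.70$. Below it, answer units have $\eta=0$, while step units have the small value

$$\eta_0=1-2^{-1/(S-1/2)}\ge\frac1{2S}.$$

A small effect below threshold also occurs with the sigmoid gate that those authors mention.

We add two rules that are not in their model. A coupling with $|K|\ge1/2$ is consolidated and cannot be erased. Any other coupling returns to $0$ if its unit is active on a wrong trial, or inactive for $G$ trials. These rules idealize the distinction between transient and lasting potentiation (Frey and Morris, 1997).

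### 4.2. Parameter values

For an integer $j\ge1$, put $A(j)=\lceil2^r\kappa^{-j}\rceil$, and let $L(j)$ be the least integer $l\ge j$ such that

$$A(j)\,\kappa^{-1}(1-\kappa)^{l-1}\le2^{-r}.\tag{6}$$

First set

$$A_0=A(r),\qquad L_0=L(r),\qquad S=\lceil2^r\kappa^{-(r+\rho L_0+1)}\rceil.$$

Let $h$ be the least positive integer with $S\kappa^{-1}(1-\kappa)^h\le1/4$. Then set

$$A=A(r+h),\qquad L=L(r+h),\qquad G=\lceil32^rS\kappa^{-(\rho L+1)}\rceil,$$

$$M=G^8,\qquad\theta=G^{-11}.$$

The numbers $L_0,h,L$ are $O(r)$, so $S,G,M,1/\theta$ are $e^{O(r)}$. Also $A_0\le A\le G$. The Appendix proves Theorem 1 with these values and with $3G^{12}$ trials.

**Theorem 3.** *Use these values, let $2\alpha\Delta t_r\ge4S\,2^r$, and let $r$ be sufficiently large. The oscillator model and the SR model can be run on the same displays so that, with probability at least $1-\exp(-2^r/10)$, they make identical covert and overt responses on the first $\exp(2^r/10)$ trials. During these trials the consolidated couplings are exactly those of the strong stimuli, and their phases encode the same targets.*

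Under the hypotheses of Theorem 1, therefore, $e^{O(r)}$ oscillators acquire the automaton with high probability and retain it for a number of trials doubly exponential in $r$.

## 5. Application to Learning Tasks

### 5.1. Strings chosen by an adversary

Suppose that after any prefix, each letter and the end of the string have conditional probability at least $\kappa$. The remaining probability may be assigned in any way, with full knowledge of $f$ and of the learner's state at the start of the trial.

Such a schedule is $\kappa$-random. Condition (1) is immediate. For the others, partition $X^*$ according to the shortest prefix lying in $X$. Given that prefix, a specified suffix $C$ followed by the end has probability at least $\kappa^{|C|+1}$. More than $h$ further letters have probability at most $(1-\kappa)^{h+1}$.

**Corollary 1.** *Fix $\kappa$, $B$ and an alphabet of at least two letters. For each $n$ there is one choice of parameters such that all but a fraction $o(1)$ of the $n$-state automata have the following property. Under every schedule of the kind just described, the automaton is learned exactly within $n^{O(1)}$ trials, with probability $1-o(1)$.*

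*Proof.* Choose the transitions and the set of accepting states uniformly at random. With probability $1-o(1)$, every reachable state is reached by a string of length $O(\log n)$ (Trakhtenbrot and Barzdin, 1973; Addario-Berry et al., 2015, Theorem 1.1). For any fixed transitions, the probability that some inequivalent pair of states needs a separating string of length at least $l$ is at most $n^42^{-l}$ (Bassino et al., 2009, inequality (3.1)). The radius is thus $O(\log n)$ with probability $1-o(1)$, and Theorem 1 applies. ∎

### 5.2. Phrase structures

Generate a display from the root down, choosing each symbol $a$ independently with probability $p_a>0$. Assume that the mean rank is less than $1$. The size of the display is then the total progeny of a subcritical branching process with bounded offspring, and has an exponential tail.

Let $\nu(C)$ be the product of the $p_a$ over the symbols of $C$, so that $\mu(C[X])=\nu(C)\mu(X)$. Filling the hole with a fixed symbol $e$ of rank $0$ gives

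$$\sum_{|C|>h}\nu(C)\le p_e^{-1}\sum_{|x|>h+1}|x|\,\mu(x).$$

The right side decays exponentially in $h$. In particular $Z=\sum_C\nu(C)$ is finite, and $\mu(X)\le\mu(X^*)\le Z\mu(X)$. Conditions (1)–(3) follow for a sufficiently small $\kappa$.

The bracketed sentences of a context-free grammar, with the category labels removed, are recognized by a finite tree automaton (Thatcher, 1967; Sakakibara, 1990). We therefore have the following consequence.

**Corollary 2.** *Let $f$ say whether a bracketed sentence belongs to a given context-free grammar, and let displays come from the source above. For sufficiently large $r$, at least the radius of $f$, the learner acquires $f$ exactly in $c^r$ trials, with probability at least $1-3\cdot2^{-r}$.*

The brackets are supplied to the learner, but the grammatical categories are not.

## 6. Conclusions and Final Remarks

Conditioning with a short-term state can construct the hidden states of a finite automaton from right-wrong feedback alone. It needs no hierarchy of tasks, and it succeeds even under a hostile schedule, so long as that schedule remains $\kappa$-random. In the oscillator representation, the phase of a coupling stores a conjectured transition, and its modulus counts the successes of that conjecture.

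The result is a theorem about growth rates and is not a fit to data. The constant $c$ is far too large for the laboratory, and the automaton acquired is usually not minimal. The learner needs a bound on the radius, reliable feedback, and displays that are mostly short. We have not determined the rate of the original model of Suppes and Rottmayer. Nor have we derived erasure, consolidation or activation from Kuramoto's equations.

## Appendix A. Properties of the Model

Sections A.1–A.5 prove Theorem 1, and Section A.6 proves Theorem 3. Throughout, $r$ is large. Put

$$\Lambda=SG,\qquad T_1=A/\theta,\qquad T=T_1+2\Lambda MG\le2G^{12}.$$

By C3–C5, a stimulus that becomes weak on trial $t$ ceases to be weak by the end of trial $t+(S-1)G$. We call this period a *spell*.

### A.1. Consequences of the schedule

Fix a trial and condition on the earlier ones. Imagine that the guesses of all unconditioned step stimuli are drawn in advance. Call a display $x$ an *entry* of a step stimulus $s$ if reading $x$ samples $s$ at its root and nowhere below. The trial samples $s$ exactly when the display has an entry of $s$ as a part.

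The display is independent of the guesses. Applying (2) and (3) to the set of entries, and then averaging over the guesses, we get

$$P(\text{the display is }C[x]\text{ for an entry }x)\ge\kappa^{|C|+1}P(s\text{ is sampled}),\tag{A.1}$$

$$P(\text{the display is }C[x]\text{ for an entry }x\text{ and some }|C|>h)\le\frac1{4S}P(s\text{ is sampled}).\tag{A.2}$$

Taking $X$ in (3) to be the set of symbols of rank $0$ gives

$$P(\text{the display has size}>l)\le\kappa^{-1}(1-\kappa)^{l-1}.\tag{A.3}$$

We also use an elementary fact. Suppose events $E_t\subseteq F_t$ on successive trials satisfy $P(E_t\mid\text{past})\ge pP(F_t\mid\text{past})$. Then

$$P(F\text{ occurs }n\text{ times, with no }E\text{ up to then})\le(1-p)^n.\tag{A.4}$$

Indeed, let $n_t$ count the occurrences of $F$ through trial $t$. The indicator that no $E$ has occurred, multiplied by $(1-p)^{-n_t}$, is a supermartingale.

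### A.2. Structure of the conditioned stimuli

A cell is *established* if it is the target of a strong step stimulus. It is *occupied* if it is established, or was evoked earlier on the current trial or on one of the preceding $G$ trials. The arguments and target of a weak stimulus are always occupied.

A *collision* is a guess that yields an occupied cell. A step stimulus is *provisional* if it is weak or has guessed on the current trial. In the latter case its guess counts as its target. A provisional stimulus is a *link* if the guess that gave it its target was a collision, and is *plain* otherwise.

We will attach a class $\ell(q)$ to each established cell $q$. A step stimulus $(a,q_1,\dots,q_j)$ with target $q$ is *sound* if all these cells are established and

$$\ell(q)=a(\ell(q_1),\dots,\ell(q_j)).$$

The following events during the first $T$ trials are called *mishaps*.

- **E1.** A display has size greater than $2^r$.
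- **E2.** An effective trial among the first $A_0/\theta$ has a display of size greater than $L_0$, or one among the first $T_1$ has a display of size greater than $L$. Also included: more than $2A$ of the first $T_1$ trials are effective, or some trial in $(T_1,T]$ is effective.
- **E3.** Two collisions occur on the same trial, or at most $2\Lambda$ trials apart.
- **E4.** A trial with a collision, or one of the next $\Lambda$ trials, is effective.
- **E5.** Some display of size at most $r$ is not mastered after trial $A_0/\theta$, or some display of size at most $r+h$ is not mastered after trial $T_1$. A display is *mastered* if all the stimuli it samples, including the answer stimulus, are strong.
- **E6.** A stimulus that is not sound reaches count $S$.

Before the first mishap there is at most one link at a time. While it exists, no further collision and no effective trial occurs.

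**Lemma 1.** *Before the first mishap, the labels can be assigned, once for each cell, so that the following hold.*

*(a) Strong step stimuli are sound. Strong answer stimuli belong to established cells and give the value of $f$ on their labels.*

*(b) Each established cell has a name, that is, a display that evokes it using only strong step stimuli. Names have size at most $L$, and at most $L_0$ during the first $A_0/\theta$ trials.*

*(c) Plain stimuli have distinct targets, none of which is established.*

*Proof.* We argue by induction over the events of the process. A guess that is not a collision yields an unoccupied cell, and so preserves (c). Erasure preserves all three statements. So does the promotion of a sound stimulus by C3, which establishes no new cell.

It remains to consider a right and effective trial. There is no link. By (a) and (c), a part of the display evokes an established cell exactly when it is read entirely by strong step stimuli, and its class is then the label of that cell.

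We claim that two parts evoking the same cell are equivalent. This has just been shown for established cells. For any other cell, (c) shows that both parts sample the same stimulus at their roots. Their root symbols agree and their corresponding arguments evoke the same cells, so the claim follows by induction on size.

Label and name each newly established cell by a part that evokes it. The new strong step stimuli are sound, and the answer was right, so (a) holds. The absence of E2 gives (b). The plain stimuli that were not sampled have other targets, so (c) persists. ∎

We shall use the following consequence repeatedly.

**Lemma 2.** *Before the first mishap, suppose that there is no link, or that the link has only established arguments. If reading a part samples a plain stimulus, then the part evokes a cell that is not established. If the part is the whole display, the answer is a guess.*

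*Proof.* The plain stimulus evokes a cell that is not established. A stimulus with such an argument is neither strong nor the link, so it is plain when sampled. Continue to the root and use Lemma 1(a). ∎

### A.3. Collisions and memorization

For each type of mishap, we bound the probability that it is the first to occur.

By (A.3), E1 has probability $o(2^{-r})$. By (A.3) and (6), each of the two size conditions in E2 fails with probability at most $2^{-r}$. The other two events in E2 have probabilities at most $e^{-A/3}$ and $2\theta\Lambda MG=2S/G$, both $o(2^{-r})$.

Before the first mishap, the number of occupied cells is at most

$$2A\,2^r+(G+1)2^r\le4G\,2^r.$$

Each guess is therefore a collision with conditional probability at most $\pi_0=4B\,2^rG^{-7}$. There are at most $2^r$ guesses of cells on a trial. Summing over pairs of guesses bounds the probability of E3 by

$$4^rT(2\Lambda+1)\pi_0^2\le96B^2\,16^rS/G=o(2^{-r}).$$

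Similarly, the probability of E4 is at most

$$2^rT\pi_0(\Lambda+1)\theta\le16B\,4^rSG^{-5}=o(2^{-r}).$$

For E5, let $j$ be $r$ or $r+h$, and fix a display $x$ of size at most $j$. In the absence of mishaps, at least a third of the first $A(j)/\theta$ trials begin without a link. If such a trial shows $x$ and has no collision, the answer is right or is a guess, by Lemmas 1 and 2.

Hence, with conditional probability at least $\theta\kappa^j/(2B)$, such a trial shows $x$, is effective, and either is right or has a collision. It then masters $x$ or produces a mishap. By (A.4), the probability that $x$ is still unmastered at its deadline, with no earlier mishap, is at most $\exp(-2^r/(6B))$. By (1), there are at most $\kappa^{-j}$ choices of $x$. Thus E5 also has probability $o(2^{-r})$.

### A.4. Rejection of unsound guesses

Put

$$p=\frac{\kappa^{r+\rho L_0+1}}{2B},\qquad\text{so that}\qquad(S-1)p\ge\frac{2^r-1}{2B}.$$

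Consider one spell of a weak stimulus $s$ that is not sound. Before the first mishap, the target of a plain stimulus remains unestablished, and the set of strong stimuli does not change during the spell of a link. The spell therefore falls under one of three cases throughout.

*Case 1: the target is not established.* If the display is an entry of $s$, the answer is a guess. Apply (A.1) with the empty context. On each trial, the probability of sampling $s$ and answering wrongly is at least $\kappa/(2B)\ge p$ times the probability of sampling $s$. By (A.4), the spell reaches count $S$ with no earlier mishap with probability at most $(1-p)^{S-1}$.

*Case 2: the target is established, but some argument $q$ is not.* Then $s$ is the link. On the trial that began its spell, $q$ was evoked by a plain stimulus $s'$. While $s$ is weak, $q$ stays occupied, so a new guess yielding $q$ would be a mishap. Consequently every trial that samples $s$ also samples $s'$, within a single spell of $s'$. The count of $s'$ is at least that of $s$. So $s$ can reach count $S$ only if a spell of Case 1 does so no later.

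*Case 3: the target and all arguments are established.* Again $s$ is the link. Write $s=(a,q_1,\dots,q_j)$ with target $q$, and put

$$\beta=a(\ell(q_1),\dots,\ell(q_j)),\qquad\beta'=\ell(q)\ne\beta.$$

Choose a context $C$ of least size separating $\beta$ and $\beta'$. Then $|C|\le r$.

Call a later trial *fatal* if it samples $s$ and has a wrong answer or a collision. A fatal trial either ends the spell or produces E3 before $s$ can be promoted. We show that

$$P(\text{fatal})\ge p\,P(s\text{ is sampled}).\tag{A.5}$$

Suppose first that all side parts of $C$ are read by strong step stimuli. Consider a trial without a collision whose display is $C[x]$, where $x$ is an entry of $s$. By Lemma 2, the proper parts of $x$ are read by strong stimuli. Thus $x$ has class $\beta$, although it evokes a cell labeled $\beta'$.

If a plain stimulus is sampled, the answer is a guess. Otherwise only strong stimuli and $s$ are sampled. Follow the path from $x$ to the root, and at each point evaluate $f$ on the remaining context filled with the label of the current cell. Initially this value is $f(C[\beta'])$. A strong stimulus preserves it, by soundness. A further use of $s$ replaces $\beta$ by $\beta'$ in a context smaller than $C$, and preserves it by minimality.

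The label of the last cell therefore has the value $f(C[\beta'])\ne f(C[x])$. The answer is wrong or is a guess. In either event it is wrong with conditional probability at least $1/(2B)$, and (A.1) gives (A.5).

Suppose next that some side part of $C$ is not read by strong step stimuli. (This cannot happen for strings.) That part has size at most $r$, so we are still within the first $A_0/\theta$ trials, and all names have size at most $L_0$. Let $x_0$ be $a$ applied to the names of the $q_i$, and let $y_0$ be the name of $q$.

If reading $C[x_0]$ requires a step stimulus that is neither strong nor $s$, then this display samples $s$ and leads to a collision or a guessed answer. Otherwise some side part of $C$ samples $s$. In that event $C[x_0]$ and $C[y_0]$ both sample $s$ and end in the same cell. Their correct answers differ, so on one of them the answer is wrong or is a guess.

In both events there is a display of size at most $r+\rho L_0+1$, determined by the earlier trials, that is fatal with probability at least $1/(2B)$. By (1), $P(\text{fatal})\ge p$, which again gives (A.5).

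By (A.4), a spell of Case 3 causes the first mishap with probability at most $(1-p)^{S-1}$. At most $2^rT$ spells begin before the first mishap. The probability that E6 comes first is therefore at most

$$2^rT\exp\big(-(2^r-1)/(2B)\big)=o(2^{-r}).$$

Altogether, a mishap occurs with probability at most $(2+o(1))2^{-r}$.

### A.5. Time of convergence

Suppose there has been no mishap through trial $T_1$. Unless one occurs later, the set of established cells stays fixed through trial $T$. Divide $(T_1,T]$ into $MG$ blocks of $2\Lambda$ trials.

Fix a step stimulus $s=(a,q_1,\dots,q_j)$ with established arguments. Let $x_0$ be $a$ applied to their names. This display always samples $s$, and on every trial it has probability at least

$$\kappa^{\rho L+1}\ge2^r/G.$$

Choose $y$ equivalent to $x_0$ with $|y|\le r$. Since $y$ is mastered, it evokes a definite established cell $u$. Moreover, $C[y]$ is mastered whenever $|C|\le h$.

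Consider a block at whose start $s$ is not strong. Unless it becomes strong first, $s$ is unconditioned at the start of one of the first $\Lambda$ trials of the block. On the first such trial, with probability at least $2^r/(BGM)$, the display is $x_0$ and $s$ guesses $u$. The answer is then right, and $s$ becomes a link with count $1$, unless there is a mishap.

Now consider the next $S-1$ trials that sample $s$. We ask that each come within $G$ trials of its predecessor, and that in each the entries of $s$ occur only in contexts of size at most $h$. The first requirement fails with probability at most

$$S(1-2^r/G)^G\le Se^{-2^r}\le1/4.$$

The second fails with probability at most $1/4$, as we see by summing (A.2) up to the last of these trials.

Suppose both requirements hold and there is no mishap. Each of these trials shows some $C[x]$, where $x$ is an entry of $s$ and $|C|\le h$. By Lemmas 1 and 2, $x$ is equivalent to $x_0$, and hence to $y$. It evokes $u$, so the rest of the reading is that of the mastered display $C[y]$. The answer is $f(C[y])=f(C[x])$. Thus $s$ reaches count $S$ within the block.

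Each block therefore makes $s$ strong, or contains a mishap, with conditional probability at least $2^r/(2BGM)$. The probability that all $MG$ blocks do neither is at most $\exp(-2^r/(2B))$. There are at most $|\Sigma|M^\rho=e^{O(r)}$ choices of $s$.

Outside an event of probability $(2+o(1))2^{-r}$, then, every step stimulus with established arguments is strong and sound at time $T$. From that time on, every display evokes an established cell labeled by its own class, and no new cell is ever established.

Finally, the name of each established cell is displayed with probability at least $2^r/G$ on every trial. If its answer stimulus is unconditioned, it becomes strong with probability at least $\theta2^r/(2BG)$, and it can only acquire the right answer. After $G/\theta=G^{12}$ further trials, all these stimuli are strong, except with probability at most $M\exp(-2^r/(2B))$.

The total number of trials is at most $3G^{12}=e^{O(r)}$. For large $r$ the total probability of failure is at most $3\cdot2^{-r}$. This proves Theorem 1. ∎

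### A.6. Synchronization and the oscillator representation

Put $N=2^r$ and $R=e^{N/10}$. Run both models with the same displays and the same effective trials. Let each guess of the SR model be the response encoded by the corresponding reset phase difference. This satisfies R2, and it is the response of the oscillator unit when $K=0$.

For $K\ne0$, put $\psi=\phi-\arg K$. Equation (4) gives

$$\tan\frac{\psi(\Delta t_r)}2=e^{-2\alpha|K|\Delta t_r}\tan\frac{\psi(0)}2.$$

If $|K|\ge\eta_0/2$, the exponential factor is at most $e^{-N}$. Then $|\psi(\Delta t_r)|>e^{-N/2}$ requires $\psi(0)$ to lie within $4e^{-N/2}$ of $\pi$. This has probability at most $2Be^{-N/2}$. Also, a reset lies within $\delta=e^{-N/4}$ of a boundary between responses with probability at most $BM\delta$.

There are $e^{O(r)}$ units, each activated at most once per trial. With probability at least $1-e^{-N/10}$, neither of these events occurs in the first $R$ trials. We assume this and argue by induction on the trial.

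Consider a coupling since the last time it left zero, and let $\phi_0$ be the phase then reinforced. Each later update (5) moves $\arg K$ by at most $e^{-N/2}$. Since $(R+1)e^{-N/2}<\delta$, all later response phases lie within $\delta$ of $\phi_0$, and so encode the same response.

By (5), $K$ is a nonnegative combination of the unit vectors with these phases. If $w$ is the sum of the coefficients, then

$$w\cos\delta\le|K|\le w.$$

We have $w\ge\eta_0$, so $|K|\ge\eta_0/2$ as required above. Further reinforcement never decreases $w$.

After $j$ reinforcements of a step unit, all below threshold, $w=1-(1-\eta_0)^j$. This is less than $1/2$ for $j<S$, and at least $1/2+\eta_0/4$ for $j\ge S$. After an effective reinforcement, $w\ge2/3$. Since $\delta^2=o(\eta_0)$, the coupling is consolidated exactly when C2 or C3 makes the stimulus strong, and it remains so. The erasure rules are then C4 and C5. This proves Theorem 3. ∎
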